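# The Price of Nonmatched Covariance: Sharp Dimension Thresholds for Continuous-Time SCMO at Variance Ratios up to Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic control measure optimizer (SCMO) of Cheung and Qiu computes its feedback with one Gaussian covariance and moves its particles with another. We determine the worst-case cost of this mismatch for one continuous-time rollout with exact feedback, a bounded objective, and a fixed execution-to-proposal variance ratio $\alpha_0\in(0,2]$.

Let $K$ be the Galerkin dimension and $\varepsilon$ the temperature. Consider $[0,1]$-valued objectives whose recovery cost, an explicit bound on the matched error, is at most $\rho$. For $\rho$ between a constant multiple of $\varepsilon$ and $1$, and for every particle number, their worst-case error has exact order
$$\min\Big\{1,\ \rho+\rho^{1/4}\big(\varepsilon(1-\alpha_0)^2K\big)^{3/4}\Big\}.$$

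Now let $\varepsilon\to0$ while $K$ and the particle number tend to infinity. Matched execution always converges for bounded upper semicontinuous objectives. For $\alpha_0\ne1$, convergence holds for all such objectives if and only if $K=O(\varepsilon^{-1})$. Otherwise there is a continuous linear objective with a unique minimizer whose expected terminal value approaches its global *maximum* along a subsequence. For objectives that measure the mass of a closed failure set, the exact condition is $K=o(\varepsilon^{-4/3})$.

## 1 Introduction

When the solution of an optimization problem is a distribution over functions or trajectories, the problem takes the form
$$\mathcal V_0:=\inf_{\mu\in\mathcal P_2(\mathcal H)}G(\mu),$$
with $\mathcal H$ an infinite-dimensional separable Hilbert space. The objective is often rough, since it may count collisions or reward a quota. SCMO (Cheung & Qiu, 2026) treats such problems by steering $N$ particles in a $K$-dimensional Galerkin subspace with a Gibbs-weighted feedback at temperature $\varepsilon$.

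A distinctive feature of SCMO is that the execution covariance may differ from the proposal covariance that defines the feedback. All of its main benchmarks use this freedom. Its qualitative convergence theorem, which allows discontinuous objectives, concerns only the matched case. Its nonmatched bound contains a signed curvature term along the unknown trajectory, which can be favorable but is not bounded a priori.

We ask how large the loss from the mismatch can be, and how far the qualitative theorem extends to nonmatched execution.

**Our Contributions.** We study one continuous-time rollout with exact feedback and a bounded Borel objective. The execution covariance lies between a fixed positive multiple of the proposal covariance and twice the proposal covariance. Let $J$ be the Hilbert–Schmidt norm of their relative difference. For proportional covariances, $J=|1-\alpha_0|\sqrt K$.

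**(i) An a priori bound:** the error is $O(\mathcal R+\mathcal R^{1/4}(\varepsilon J^2)^{3/4})$, where $\mathcal R$ is the recovery cost of Section 3.2. The bound is uniform in $N$ and needs no continuity.

**(ii) A matching lower bound:** for every such execution covariance, and every bound on $\mathcal R$ between a constant multiple of $\varepsilon$ and $1$, a smooth linear objective attains this order, truncated at $1$. The construction uses a good region that appears to recede from the particle and draws it away from a reachable basin.

**(iii) Exact convergence thresholds:** a parameter schedule works for all bounded upper semicontinuous objectives exactly when $\varepsilon J^2$ stays bounded. It works for all masses of closed failure sets exactly when $\varepsilon J^{3/2}\to0$. Beyond either threshold a single objective, chosen for the schedule, fails along a subsequence.

## 2 Related Work

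**Closest precursor.** Cheung & Qiu (2026) build on the matched finite-dimensional method of Qiu (2026). Their Theorem 4.1 gives the existence of a convergent matched schedule under a robust recovery condition. Their Theorem 4.3 treats nonmatched execution under Master equation regularity and leaves the signed covariance term unevaluated. We use the continuous-time nonmatched dynamics of their Appendix C.1 and a quantitative form of their recovery condition.

**Misspecified noise.** A curvature formula for the effect of a wrong diffusion coefficient is classical in hedging (El Karoui et al., 1998). In diffusion models, rescaling the noise while keeping the drift is called constant noise scaling, and Xu et al. (2025) show empirically that it drops modes. Karczewski et al. (2024) compute the evolution of the log-density along the noiseless flow. These works do not give worst-case rates in the dimension.

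**High-dimensional stability.** Baldassari et al. (2026) prove dimension-uniform guarantees for preconditioned annealed Langevin dynamics. Cao et al. (2026) use concentration of the Gaussian norm to hide a score error that traps Langevin dynamics. Our construction also uses concentration of a quadratic form, but its feedback is exact.

**Borrowed tools.** The matched dynamics is the Föllmer process (Föllmer, 1985). The gradient estimate in Lemma A.1 is that of Hamilton (1993). The recovery cost is modeled on the concentration function of van der Vaart & van Zanten (2008).

## 3 Nonmatched SCMO: whitened dynamics and recovery cost

### 3.1 Whitened dynamics

Let the proposal covariance $Q$ be trace class, with orthonormal eigenbasis $(e_j)$ and eigenvalues $\lambda_j>0$. Let $\Pi_K$ be the projection onto $\mathcal H_K=\operatorname{span}\{e_1,\dots,e_K\}$. Write $Q_K=\Pi_KQ\Pi_K$ and $\|h\|_Q=\|Q^{-1/2}h\|$. All particles start at $\Pi_Kx_0$ for a fixed $x_0\in\mathcal H$. Define
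$$\xi_j(y)=\lambda_j^{-1/2}\langle y-x_0,e_j\rangle,\qquad \xi^K=(\xi_1,\dots,\xi_K).$$
We identify $\mathcal H_K$ with $\mathbb R^K$ through $\xi^K$, and write $|\cdot|$ for the Euclidean norm in these coordinates.

Let $G$ be bounded and Borel. For a cloud $\mathbf x\in\mathbb R^{NK}$ with empirical measure $\mu^N_{\mathbf x}$, put
$$\varphi(\mathbf x)=\exp\big(-N(G(\mu^N_{\mathbf x})-\mathcal V_0)/\varepsilon\big).$$
Throughout, $\tau=1-t$, $U\sim\mathcal N(0,\tau I)$, and $P_\tau\varphi(\mathbf x)=\mathbb E\varphi(\mathbf x+U)$. Set
$$\ell(t,\mathbf x)=-\log P_\tau\varphi(\mathbf x),\qquad b=-\nabla\ell=\frac{\mathbb E[U\varphi(\mathbf x+U)]}{\tau P_\tau\varphi(\mathbf x)}.\tag{1}$$
Then $v_\varepsilon^{K,N}=N\mathcal V_0+\varepsilon\ell$ is the particle value of Cheung and Qiu, and $b$ is their exact feedback.

Write the execution covariance as $Q_K^{1/2}AQ_K^{1/2}$ with $A$ symmetric. The original method has $A=\alpha_0I$. With $\mathbf A=I_N\otimes A$ and $W$ a standard Brownian motion, the rollout and its error are
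$$dX_t=b(t,X_t)\,dt+\mathbf A^{1/2}dW_t,\quad X_0=0,\qquad \operatorname{Err}(G)=\mathbb EG(\mu^N_{X_1})-\mathcal V_0.\tag{2}$$
Appendix A shows that (2) is well posed on $[0,1]$.

We measure the mismatch by
$$J=\|A-I\|_{\rm HS}.$$
This is the norm in the Feldman–Hájek criterion for equivalence of Gaussian measures (Bogachev, 1998).

For a linear objective $G_f(\mu)=\int f\,d\mu$, the weight $\varphi$ factorizes. The particles are then independent copies of the one-particle process, so $\operatorname{Err}(G_f)$ does not depend on $N$.

### 3.2 Recovery cost

Let $\psi(r)=-\log\mathcal N(0,Q)(\{\|y\|\le r\})$, which is finite for $r>0$. For a cloud $\mathbf z\in(\mathcal H_K)^N$, let
$$\eta(\mathbf z,r)=\sup\big\{G(\mu^N_{\mathbf y})-\mathcal V_0:\ \mathbf y\in(\mathcal H_K)^N,\ \max_i\|y_i-z_i\|\le r\big\}.$$
The *recovery cost* is
$$\mathcal R(G)=\inf_{\mathbf z,\ r>0}\Big\{\eta(\mathbf z,r)+\frac\varepsilon N\sum_{i=1}^N\|z_i-\Pi_Kx_0\|_Q^2+\varepsilon\psi(r/3)\Big\}.\tag{3}$$
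It balances the objective value on a neighborhood against the entropy needed to reach that neighborhood. It does not depend on $A$.

## 4 Convergence Analysis

### 4.1 An a priori bound

**Assumption 4.1 (Execution covariance).** For some $a\in(0,1]$, $aI\preceq A\preceq2I$.

**Theorem 4.1 (Upper bound).** *Let $G$ be bounded and Borel. Then $N^{-1}v_\varepsilon^{K,N}(0,\Pi_K\mathbf x_0)-\mathcal V_0\le\mathcal R(G)$. Under Assumption 4.1,*
$$\operatorname{Err}(G)\le C_a\Big(\mathcal R(G)+\mathcal R(G)^{1/4}(\varepsilon J^2)^{3/4}\Big),$$
*where $C_a$ depends only on $a$.*

The proof is in Appendix B. A dimension-free estimate controls the rollout up to time $1-\tau$ at cost $\mathcal R/\tau^3$. An entropy estimate controls the remaining time at cost $\varepsilon J^2\tau$.

### 4.2 A matching lower bound

**Theorem 4.2 (Lower bound).** *There are a universal constant $c>0$ and a constant $C_Q$, depending only on $Q$, with the following property. Let $0\prec A\preceq2I$ and $C_Q\varepsilon\le\rho\le1$. Then there is a smooth $f:\mathcal H\to[0,1]$, with bounded derivatives and minimum $0$, such that for every $N$,*
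$$\mathcal R(G_f)\le\rho,\qquad \operatorname{Err}(G_f)\ge c\min\big\{1,\ \rho+\rho^{1/4}(\varepsilon J^2)^{3/4}\big\}.$$
*The function $f$ may depend on $K,\varepsilon,\rho$ and $A$.*

Under Assumption 4.1 and for $C_Q\varepsilon\le\rho\le1$, the two theorems give
$$\sup_{0\le G\le1,\ \mathcal R(G)\le\rho}\operatorname{Err}(G)\ \asymp_a\ \min\big\{1,\ \rho+\rho^{1/4}(\varepsilon J^2)^{3/4}\big\}.$$
For example, take $\rho=C_Q\varepsilon$. The matched worst-case error has order $\varepsilon$. Every fixed $\alpha_0\in(0,2]\setminus\{1\}$ has worst-case error of order $\min\{1,\varepsilon K^{3/4}\}$.

We describe the construction informally; the proof is in Appendices C and D. The mismatch supplies a quadratic statistic $\mathsf c$ that acts as a clock. At remaining time $\tau$, almost all proposed endpoints have $\mathsf c\approx\tau$, whereas the executed endpoint has $\mathsf c\approx0$.

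Let the objective vanish on a half-space at distance of order $D$ to the left of the origin. Let it also vanish on a region resembling $\{\mathsf c>0,\ \xi_1>2D/\mathsf c\}$, and let it be constant elsewhere. A particle at $\xi_1\approx D/\tau$ sees the second region at $2D/\tau$, slightly closer than the half-space. It moves right at speed $D/\tau^2$, so it stays near $D/\tau$ and never arrives.

The entropy cost of reaching either region grows like $D^2/\tau^3$. The clock stays accurate until $\tau\approx(D/J)^{1/2}$, when this cost has order $D^{1/2}J^{3/2}$. If the height of the plateau is a small multiple of $\varepsilon D^{1/2}J^{3/2}$, the feedback abandons both regions. Taking $\rho\asymp\varepsilon D^2$ gives the stated rate.

### 4.3 Exact thresholds for qualitative convergence

**Theorem 4.3 (Convergent schedules).** *Let $K_m,N_m\to\infty$ and $\varepsilon_m\to0$. Let the matrices $A_m$ satisfy Assumption 4.1 with a common $a$, and write $J_m$ and $\operatorname{Err}_m$ for the corresponding quantities.*

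*(a) $\operatorname{Err}_m(G)\to0$ for every bounded $\mathcal W_2$-upper semicontinuous $G$ if and only if $\sup_m\varepsilon_mJ_m^2<\infty$. If the supremum is infinite, there is a continuous $f:\mathcal H\to[0,1]$ with exactly one zero such that $\limsup_m\operatorname{Err}_m(G_f)=1$.*

*(b) $\operatorname{Err}_m(G)\to0$ for every objective $G(\mu)=\mu(F)$ with $F\subsetneq\mathcal H$ closed if and only if $\varepsilon_mJ_m^{3/2}\to0$. If this condition fails, then for every $\delta>0$ one such objective has $\limsup_m\operatorname{Err}_m(G)\ge1-\delta$.*

For a fixed ratio $A_m=\alpha_0I$, the necessary and sufficient conditions are as follows.

| Class of objectives | $\alpha_0=1$ | $\alpha_0\in(0,2]\setminus\{1\}$ |
|---|---|---|
| Bounded upper semicontinuous | no condition | $K_m=O(\varepsilon_m^{-1})$ |
| Mass of a closed failure set | no condition | $K_m=o(\varepsilon_m^{-4/3})$ |

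### 4.4 Consequences for the implementation

**Remark 4.1 (The signed covariance term).** Let $\mathfrak P-\mathfrak G$ be the continuous-time signed covariance term of Cheung and Qiu. Their covariance identity says that it equals $\operatorname{Err}(G)$, plus the running cost per particle, minus $N^{-1}v_\varepsilon^{K,N}(0,\Pi_K\mathbf x_0)-\mathcal V_0$. For the smooth objectives of Theorem 4.2 it is therefore at least $\operatorname{Err}(G_f)-\rho$. Thus it can be unfavorable and of order one while the matched error tends to zero, for both cold and hot execution.

**Remark 4.2 (Finite candidates).** Fix $K,N,\varepsilon,A$, the number $S$ of candidates, and a bounded continuous $G$. Let the number $R$ of contexts, and then the number $M$ of Euler steps, tend to infinity. The error of one implemented rollout then tends to $\operatorname{Err}(G)$; see Appendix D.4. Hence the examples of Theorems 4.2 and 4.3(a) persist for sufficiently accurate implementations.

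**Remark 4.3 (A matched final window).** Suppose that $A$ satisfies Assumption 4.1 and is replaced by $I$ on $[1-\tau_0,1]$. Then the error is at most $5\mathcal R(G)/\tau_0^3$; see Appendix B. A matched final window of any fixed length therefore removes both dimension restrictions.

## 5 Conclusion

For one continuous-time, exact-feedback rollout with a bounded objective and variance ratio at most two, we have identified the worst-case order of the error caused by nonmatched covariance. We have also characterized the schedules under which qualitative convergence survives.

These are worst-case statements with large constants, and they do not contradict the gains that Cheung and Qiu observe at moderate $K$. Ratios above two, repeated rollouts, and fixed small numbers of contexts are not covered.

## A Gaussian estimates

Let $Z$ be a standard Gaussian vector, and let $H(\cdot\mid\cdot)$ denote relative entropy. We use four standard facts.

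**(G1)** If $\Sigma\preceq\Sigma'$ and $C$ is symmetric and convex, then $\mathcal N(0,\Sigma)(C)\ge\mathcal N(0,\Sigma')(C)$ (Anderson, 1955).

**(G2)** If $C$ is symmetric, then $\mathbb P(U\in h+C)\ge e^{-|h|^2/(2\tau)}\mathbb P(U\in C)$. This follows by shifting the density and applying Jensen's inequality.

**(G3)** For the standard Gaussian measure $\gamma$, $\mathcal W_2^2(\nu,\gamma)\le2H(\nu\mid\gamma)$ (Talagrand, 1996). Taking $\nu=\gamma(\cdot\mid C)$ gives $\mathbb E\operatorname{dist}(Z,C)^2\le2\log(1/\gamma(C))$.

**(G4)** For probability measures $\nu,\gamma$, the entropy inequality is $\mathbb E_\nu g\le H(\nu\mid\gamma)+\log\mathbb E_\gamma e^g$. In particular, $\nu(E)\log(1/\gamma(E))\le H(\nu\mid\gamma)+\log2$.

**Lemma A.1 (Gradient estimate).** *Let $\varphi:\mathbb R^d\to(0,1]$ be Borel and bounded away from zero, and define $\ell,b$ by (1). Let $\pi$ have density $\varphi(x+\cdot)/P_\tau\varphi(x)$ with respect to the law of $U$. For $t<1$,*
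$$\tau|b|^2\le2\ell,\qquad \mathbb E_\pi U_1^2\le4\tau(\ell+1),$$
*and $x\mapsto\sqrt{2\tau\ell(t,x)}$ is $1$-Lipschitz.*

*Proof.* The density of $\pi$ is at most $e^\ell$, and $\mathbb E_\pi U=\tau b$. Jensen's inequality gives
$$e^{\tau|b|^2}\le\mathbb E_\pi e^{\langle b,U\rangle}\le e^{\ell+\tau|b|^2/2},\qquad e^{\mathbb E_\pi U_1^2/(4\tau)}\le\sqrt2\,e^\ell.$$
These are the two inequalities. Either $\ell\equiv0$, or $\ell>0$ everywhere and $|\nabla\sqrt{2\tau\ell}|=\tau|b|/\sqrt{2\tau\ell}\le1$. ∎

On $[0,T]$ with $T<1$, the drift is smooth and bounded, with bounded derivatives. Hence (2) has a unique strong solution on $[0,1)$. Since $\ell$ is bounded, $|b|=O(\tau^{-1/2})$, and the solution extends continuously to $t=1$.

**Lemma A.2 (Quadratic forms).** *For symmetric $T$, put $\Theta_T(z)=\langle z,Tz\rangle-\operatorname{Tr}T$. If $|\lambda|\|T\|_{\rm op}\le1/4$, then*
$$\log\mathbb Ee^{\lambda\Theta_T(Z)}\le2\lambda^2\|T\|_{\rm HS}^2.$$
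*If $\|T\|_{\rm op}\le1$ and $n>0$, then $|\Theta_T(Z)|\le3\|T\|_{\rm HS}\sqrt n+4n$ with probability at least $1-2e^{-n}$.*

*Proof.* Diagonalize $T$ and use $-\frac12\log(1-2x)-x\le2x^2$ for $|x|\le1/4$. For the tail bound, apply Chernoff's inequality with $|\lambda|=\min\{1/4,\sqrt n/\|T\|_{\rm HS}\}$. ∎

## B Proof of the upper bound

Write $Y=\mathbf A^{1/2}W$ and $\mathcal R=\mathcal R(G)$. Let $\nu_t$ and $\gamma_t$ be the laws of $X_t$ and $Y_t$, identified with their densities. Set
$$H_t=H(\nu_t\mid\gamma_t),\qquad\Phi(t)=2\mathbb E\ell(t,X_t)+H_t,\qquad\Gamma^2=10N\mathcal R/\varepsilon.$$

**Step 1: the value along the driftless path.** Fix $\mathbf z,r$ in (3), and let $\eta=\eta(\mathbf z,r)$ and $\zeta_i=\xi^K(z_i)$. Thus $|\zeta_i|=\|z_i-\Pi_Kx_0\|_Q$. The ellipsoid
$$C_r=\Big\{\xi\in\mathbb R^K:\sum_j\lambda_j\xi_j^2\le r^2\Big\}$$
has standard Gaussian measure at least $e^{-\psi(r)}$.

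Let $h_i$ be $Y_t^i$ minus its nearest point in $C_{r/2}$. If $U^i\in\zeta_i-h_i+C_{r/2}$ for all $i$, then $\varphi(Y_t+U)\ge e^{-N\eta/\varepsilon}$. By (G1) and (G2),
$$\ell(t,Y_t)\le\frac{N\eta}\varepsilon+\sum_{i=1}^N\Big(\frac{|\zeta_i-h_i|^2}{2\tau}+\psi(r/3)\Big).\tag{4}$$
At $t=0$ all $h_i$ vanish, which proves the first assertion of Theorem 4.1.

Write $Y^i_t=(tA)^{1/2}Z$ and $C=\{z:(tA)^{1/2}z\in C_{r/2}\}$. Since $tA\preceq2I$, we have $|h_i|\le\sqrt2\operatorname{dist}(Z,C)$. By (G1), $\mathbb P(Z\in C)\ge e^{-\psi(r/3)}$. Hence (G3) gives $\mathbb E|h_i|^2\le4\psi(r/3)$. Insert this in (4) and optimize over $\mathbf z,r$ to obtain
$$\mathbb E[2\tau\ell(t,Y_t)]\le\Gamma^2.$$

**Step 2: a dimension-free estimate before the terminal time.** Put $n(t)=\|X_t-Y_t\|_{L^2}$. By Lemma A.1,
$$\tau\|b(t,X_t)\|_{L^2}\le\big\|\sqrt{2\tau\ell(t,X_t)}\big\|_{L^2}\le\Gamma+n(t).$$
Thus $n(t)\le\int_0^t(\Gamma+n(s))(1-s)^{-1}ds$, and Gronwall's inequality gives $\Gamma+n(t)\le\Gamma/\tau$. Together with Girsanov's theorem, this yields
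$$\mathbb E\ell(t,X_t)\le\frac{\Gamma^2}{2\tau^3},\qquad H_t\le\frac1{2a}\int_0^t\mathbb E|b(s,X_s)|^2ds\le\frac{\Gamma^2}{6a\tau^3}.\tag{5}$$

**Step 3: an entropy estimate near the terminal time.** On $[0,T]$ with $T<1$, the diffusion matrix is constant and nondegenerate, and the drift is bounded with bounded derivatives. Hence, locally uniformly in $t\in(0,1)$, the density $\nu_t$ is smooth and has two-sided Gaussian bounds. Its time derivative and first two spatial derivatives have Gaussian decay (Friedman, 1964; Aronson, 1968). These bounds justify the differentiations and integrations by parts below, using spatial cutoffs.

Let $\mathbf B=I-\mathbf A$ and $\mathbf S=\mathbf A^{-1}-I$, and set
$$w=\nabla\log(\nu_t/\gamma_t)=\nabla\log\nu_t+\mathbf A^{-1}x/t.$$
All functions below are evaluated at $(t,X_t)$. The Fokker–Planck equations for $\nu_t$ and $\gamma_t$ give
$$H_t'=\mathbb E\langle b,w\rangle-\tfrac12\mathbb E\langle w,\mathbf Aw\rangle.$$
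Since $\partial_t\ell+\frac12\Delta\ell=\frac12|\nabla\ell|^2$, Itô's formula and an integration by parts give
$$2\frac d{dt}\mathbb E\ell=-\mathbb E|b|^2+\mathbb E\operatorname{div}(\mathbf Bb)=-\mathbb E|b|^2-\mathbb E\langle\mathbf Bb,w\rangle+\frac1t\mathbb E\langle b,\mathbf SX_t\rangle.\tag{6}$$
Adding the two identities and completing the square,
$$\Phi'=-\tfrac12\mathbb E\langle b,(2I-\mathbf A)b\rangle-\tfrac12\mathbb E\langle b-w,\mathbf A(b-w)\rangle+\frac1t\mathbb E\langle b,\mathbf SX_t\rangle.$$
The first term is nonpositive because $\mathbf A\preceq2I$.

Put $\widetilde X=(t\mathbf A)^{-1/2}X_t$, and split $b=(b-w)+w$ in the last term. Young's inequality and an integration by parts give, respectively,
$$\frac1t\langle b-w,\mathbf SX_t\rangle\le\tfrac12\langle b-w,\mathbf A(b-w)\rangle+\frac{|\mathbf S\widetilde X|^2}{2t},\qquad \mathbb E\langle w,\mathbf SX_t\rangle=\mathbb E\Theta_{\mathbf S}(\widetilde X).$$
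With $\mathbf T=\mathbf S+\mathbf S^2/2=(\mathbf A^{-2}-I)/2$, we conclude that
$$t\,\Phi'(t)\le\tfrac12\|\mathbf S\|_{\rm HS}^2+\mathbb E\Theta_{\mathbf T}(\widetilde X).$$

Here $\|\mathbf S\|_{\rm HS}^2\le NJ^2/a^2$, $\|\mathbf T\|_{\rm HS}^2\le NJ^2/a^4$, and $\|\mathbf T\|_{\rm op}\le1/(2a^2)$. The law of $\widetilde X$ has entropy $H_t$ relative to the standard Gaussian. By (G4) and Lemma A.2 with $\lambda=a^2/2$,
$$\mathbb E\Theta_{\mathbf T}(\widetilde X)\le a^{-2}(2H_t+NJ^2).$$
Since $\ell\ge0$, it follows that $\Phi'\le4a^{-2}(\Phi+NJ^2)$ on $[1/2,1)$. For every $\tau_0\in(0,1/2]$, Gronwall's inequality and (5) now give
$$\sup_{1-\tau_0\le t<1}\Phi(t)\le C_a\big(\Gamma^2\tau_0^{-3}+NJ^2\tau_0\big).\tag{7}$$

**Step 4: passage to $t=1$.** Take $t_k\uparrow1$. Then $\ell(t_k,\cdot)\to\ell(1,\cdot)=-\log\varphi$ boundedly and almost everywhere. By Egorov's theorem, the convergence is uniform on a compact set $E$ with $\gamma_1(E^c)$ arbitrarily small. In particular, $\ell(1,\cdot)$ is continuous on $E$.

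By (7) and lower semicontinuity of entropy, $H_t$ is bounded on $[1/2,1]$. Also $\gamma_t\le2^{NK/2}\gamma_1$ there. Thus (G4) makes $\nu_t(E^c)$ small uniformly on that interval. Since $X_{t_k}\to X_1$, we get $\ell(t_k,X_{t_k})\to\ell(1,X_1)$ in probability, and hence in mean. Therefore
$$\operatorname{Err}(G)=\frac\varepsilon N\mathbb E\ell(1,X_1)\le C_a\inf_{0<\tau_0\le1/2}\big(\mathcal R\tau_0^{-3}+\varepsilon J^2\tau_0\big).$$
Optimizing over $\tau_0$ proves Theorem 4.1. ∎

For Remark 4.3, (5) holds up to time $1-\tau_0$. After that time, Itô's formula gives $2\frac d{dt}\mathbb E\ell=-\mathbb E|b|^2$. Thus $\mathbb E\ell$ decreases and the total control energy is finite. The entropy relative to the driftless process stays bounded, so the argument of Step 4 applies. The error is at most $\varepsilon\Gamma^2/(2N\tau_0^3)=5\mathcal R/\tau_0^3$.

## C The receding region

In this appendix $N=1$. Set $c_1=10^{-9}$ and
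$$m(s)=\tfrac25s^{-1/2}-2.$$
Given $D>0$ and a function $w$ on $\mathbb R^K$, write $w_s=w\,\mathbf 1_{\{\xi_1>Dm(s)\}}$. In the next lemma, $w$ accounts for all other favorable parts of the objective.

**Lemma C.1 (Receding region).** *Let $0\prec A\preceq2I$, and suppose that*
$$D\ge10^3,\qquad D^2\le L\le c_1D^{1/2}J^{3/2}.\tag{8}$$
*There exist $\sigma\in(0,(D^2/L)^{1/3}]$, $\upsilon>0$, and an open set*
$$\mathcal M\subset\{\xi\in\mathbb R^K:\xi_1>D/2,\ |\xi|<6\sqrt K\}$$
*with the following property. Let $\varphi,w:\mathbb R^K\to[0,1]$ be Borel and satisfy:*

*(i) $e^{-L}\le\varphi\le e^{-L}+\mathbf 1_{\mathcal M}+w$ and $\operatorname{Leb}(\mathcal M\cap\{\varphi<1\})\le\upsilon$;*

*(ii) $w_\sigma=0$, and $P_sw_s\le\exp(-2D^2/s^3)$ everywhere for each $s\in[\sigma,1]$.*

*Then the process (1)–(2) has $\varphi(X_1)=e^{-L}$ with probability at least $1-(600/D)^2$.*

*Proof.*

**Step 1: construction.** For $s\in[\sigma,1]$, define
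$$g(s)=s^{-1}+s^{-1/2}-\tfrac14\sigma s^{-2}-2,\qquad \Delta(s)=-sg'(s)=s^{-1}+\tfrac12s^{-1/2}-\tfrac12\sigma s^{-2},$$
$$\kappa(s)=\frac{s^{-1/2}+\sigma s^{-2}}{100},\qquad\beta=g+\Delta+2\kappa,\qquad q_k(s)=\exp\Big(-\frac{D^2(\Delta(s)+k\kappa(s))^2}{2s}\Big).$$
In units of $D$, the function $g$ will be a lower barrier for the first coordinate. The function $\Delta$ is the distance from the barrier to the region, and $\kappa$ is an error allowance.

We have
$$-\log q_6(\sigma)=0.1568\,(1+\sqrt\sigma)^2D^2\sigma^{-3}.$$
Since $L\ge D^2$, we can choose $\sigma\in(0,1]$ with $q_6(\sigma)=e^{-L}$. Then $D^2/(8L)\le\sigma^3\le D^2/L$, and (8) implies
$$D\le10^{-5}\sigma^2J.\tag{9}$$

On $[\sigma,1]$, the functions $\Delta$ and $\kappa$ decrease, so each $q_k$ increases. Direct computation gives
$$\frac1{2s}\le\Delta\le\frac3{2s},\quad\frac1{100}\le\kappa\le\frac1{50s},\quad-\frac3{s^2}\le\beta'\le0,\quad\beta\ge\frac34,\quad g-\Delta-8\kappa\ge m.\tag{10}$$
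Since $D\ge10^3$, these bounds imply, for $k\ge0$,
$$q_7(s)\ge6e^{-2D^2/s^3},\qquad\frac{q_{k+1}(s)}{q_k(s)}\le e^{-D^2/(200s^2)}\le10^{-8}s^2.\tag{11}$$

Extend $\beta$ continuously to $\mathbb R$ by constants. Put $B=I-A$, so that $\|B\|_{\rm op}\le1$ and $J\le\sqrt K$. Define
$$\mathsf c(\xi)=\frac{\langle\xi,B\xi\rangle-\operatorname{Tr}(BA)}{J^2},\qquad\upsilon=\sigma^{K/2}q_7(\sigma),$$
$$\mathcal M=\big\{\xi:\ |\xi|<6\sqrt K,\ \ \mathsf c(\xi)>\sigma/2,\ \ \xi_1>D\beta(\mathsf c(\xi))\big\}.$$

**Step 2: the execution noise.** Write $X=Y+V$, with $Y=A^{1/2}W$ and $V_t=\int_0^tb(t',X_{t'})\,dt'$. Consider the event on which, for all $t\le1$,
$$|Y_{t,1}|\le D/400,\qquad|\langle Y_t,TY_t\rangle-t\operatorname{Tr}(TA)|\le D\|T\|_{\rm HS}\quad\text{for }T=B,\ B^2,\ I.$$
The four martingales have terminal variances at most $2$ and $8\|T\|_{\rm HS}^2$, respectively. By Doob's inequality, this event has probability at least $1-(600/D)^2$.

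Fix a path in this event. Since $D\le J\le\sqrt K$, we have $|BY_t|\le2J$ and $|Y_t|\le2\sqrt K$.

At time $t$, write $s=\max\{\tau,\sigma\}$ and $r=D/s$. By (9), $r\le10^{-5}\sigma J$. Unless stated otherwise, $g,\Delta,\kappa,q_k$ are evaluated at $s$. Call $t$ *regular* if
$$X_{t,1}\ge D(g-1/100),\qquad|V_t|\le7r.\tag{12}$$
At a regular time, $|BX_t|\le3J$, $|X_t|\le3\sqrt K$, and
$$|\langle X_t,BX_t\rangle-t\operatorname{Tr}(BA)|\le DJ+28Jr+49r^2\le30Jr.\tag{13}$$

In Steps 3–5, $t<1$ is regular and $x=X_t$. Probabilities there refer only to the proposal $U$.

**Step 3: the proposals read the remaining time.** Put $n=2D^2/s^3$, so that $\tau n\le2r^2$. By the Gaussian tail bound and Lemma A.2, there is an event $\mathcal U$ with $\mathbb P(\mathcal U^c)\le6e^{-n}\le q_7$ on which
$$|\langle Bx,U\rangle|\le6Jr,\qquad|\langle U,TU\rangle-\tau\operatorname{Tr}T|\le5\|T\|_{\rm HS}\,r+8r^2\quad\text{for }T=B,\ I.$$
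In particular, $|x+U|<6\sqrt K$ on $\mathcal U$.

Since $A+B=I$,
$$\operatorname{Tr}(BA)+\tau J^2=t\operatorname{Tr}(BA)+\tau\operatorname{Tr}B.$$
Expanding the quadratic form and using (13), we obtain on $\mathcal U$
$$|\mathsf c(x+U)-\tau|\le50r/J\le\sigma/2000.$$
The projection of $\mathsf c(x+U)$ onto $[\sigma,1]$ is therefore within $\sigma/2000$ of $s$, and is at least $s/2$. By (10),
$$|\beta(\mathsf c(x+U))-\beta(s)|\le\frac{12}{s^2}\cdot\frac\sigma{2000}\le\kappa.$$
Hence, on $\mathcal U$,
$$x+U\in\mathcal M\ \Longrightarrow\ x_1+U_1>D(g+\Delta+\kappa),\tag{14}$$
$$\tau\ge\sigma\ \text{ and }\ x_1+U_1>D(g+\Delta+3\kappa)\ \Longrightarrow\ x+U\in\mathcal M.\tag{15}$$

**Step 4: the size of the drift.** Suppose first that $\tau\ge\sigma$. By (12) and (15), $x+U\in\mathcal M$ on $\mathcal U\cap\{U_1>D(\Delta+4\kappa)\}$. Integrate the Gaussian density over an interval of length $\sqrt\tau\le D\kappa$ to get
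$$\mathbb P(U_1>D(\Delta+4\kappa))\ge q_5/3.$$
The density of $U$ is at most $\sigma^{-K/2}$. Thus $x+U$ falls in $\mathcal M\cap\{\varphi<1\}$ with probability at most $q_7$. By (11),
$$P_\tau\varphi(x)\ge q_5/3-2q_7\ge q_5/4.\tag{16}$$

If $\tau<\sigma$, then $P_\tau\varphi(x)\ge e^{-L}=q_6$. In both cases $\ell\le2D^2/s^3$, and Lemma A.1 gives
$$|b|\le2Ds^{-3/2}\tau^{-1/2},\qquad\mathbb E_\pi U_1^2\le9\tau D^2/s^3.\tag{17}$$

**Step 5: the direction of the drift.** By (10) and (12), $x_1-Dm(s)\ge D(\Delta+7\kappa)$. Since $\tau\le s$, the Gaussian tail bound, hypothesis (ii), and (11) give
$$P_\tau w(x)\le\mathbb P(x_1+U_1\le Dm(s))+P_\tau w_s(x)\le q_7/2+q_7/6\le q_7.$$
Suppose in addition that $x_1\le Dg$. By (14) and hypothesis (i),
$$\mathbb E\big[\varphi(x+U)-e^{-L};\ U_1\le D(\Delta+\kappa)\big]\le\mathbb P(\mathcal U^c)+P_\tau w(x)\le2q_7.\tag{18}$$

If $\tau\ge\sigma$, then $e^{-L}\le q_6$. By (11), (16), and (18),
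$$p:=\pi\big(U_1\le D(\Delta+\kappa)\big)\le12q_6/q_5\le12\cdot10^{-8}s^2.$$
The Cauchy–Schwarz inequality and (17) yield
$$\tau b_1=\mathbb E_\pi U_1\ge D(\Delta+\kappa)(1-p)-\frac{3D\sqrt p}s\ge D\Delta+\frac D{100}-\frac{5D\sqrt p}s\ge D\Delta.\tag{19}$$

If $\tau<\sigma$, use $\mathbb EU_1=0$ to subtract the constant $e^{-L}$. The Cauchy–Schwarz inequality on $\{U_1<0\}$, together with (18), gives
$$\tau b_1=\frac{\mathbb E[U_1(\varphi(x+U)-e^{-L})]}{P_\tau\varphi(x)}\ge-\Big(\frac{2q_7}{q_6}\Big)^{1/2}\big(\mathbb E_\pi U_1^2\big)^{1/2}.$$
By (11) and (17),
$$b_1\ge-10^{-3}D/\sqrt{\sigma\tau}.\tag{20}$$

**Step 6: all times are regular.** Since $g(1)=-\sigma/4$, time zero is regular. Suppose that all times in $[0,t]$ are regular. Integrating (17) gives $|V_t|\le6r$.

Let $\Xi_t=X_{t,1}-Dg(\max\{1-t,\sigma\})$, so that $\Xi_0\ge0$. The barrier moves at speed $D\Delta/\tau$ when $\tau>\sigma$ and is constant afterwards.

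If $\Xi_t<0$, let $t'$ be the last zero of $\Xi$ before $t$. The bounds (19) and (20) apply throughout $[t',t)$. Hence
$$\Xi_t\ge Y_{t,1}-Y_{t',1}-\int_0^\sigma\frac{10^{-3}D}{\sqrt{\sigma\tau}}\,d\tau\ge-\frac D{200}-\frac D{500}>-\frac D{100}.$$
Both inequalities in (12) therefore hold strictly. By continuity, every time in $[0,1]$ is regular.

At $t=1$, (13) gives $|\mathsf c(X_1)|\le30r/J<\sigma/2$, so $X_1\notin\mathcal M$. By (10) and (12), $X_{1,1}>Dm(\sigma)$, so $w(X_1)=0$. Hypothesis (i) now gives $\varphi(X_1)=e^{-L}$. ∎

## D Proofs of the lower bound and the thresholds

### D.1 Proof of Theorem 4.2

Set
$$C_Q=26\max\{10^6,\psi(\sqrt{\lambda_1}/3)\},\qquad D^2=\frac\rho{26\varepsilon},\qquad L=\min\{\varepsilon^{-1},c_1D^{1/2}J^{3/2}\}.$$
Then $D\ge10^3$ and
$$\varepsilon L=\min\big\{1,\ c_1(\rho/26)^{1/4}(\varepsilon J^2)^{3/4}\big\}.\tag{21}$$

**Case $L<D^2$.** By (21), $\rho^{1/4}(\varepsilon J^2)^{3/4}$ is at most a universal multiple of $\rho$. Take $f(y)=\rho\cos^2\langle y,e_{K+1}\rangle$, which equals $\rho$ on $\mathcal H_K$. Its error is $\rho$. Taking $z_i=\Pi_Kx_0$ and $r\to\infty$ in (3) gives $\mathcal R(G_f)\le\rho$.

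**Case $L\ge D^2$.** Apply Lemma C.1. Choose $\chi\in C_c^\infty(\mathcal M;[0,1])$ with $\operatorname{Leb}(\mathcal M\cap\{\chi<1\})\le\upsilon$. Choose a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-4D]$ and to $0$ on $[-2D,\infty)$. Define
$$f(y)=\varepsilon L\big(1-\chi(\xi^K(y))-\chi_0(\xi_1(y))\big).$$
Taking $z_i=\Pi_Kx_0-5D\sqrt{\lambda_1}e_1$ and $r=\sqrt{\lambda_1}$ in (3) gives
$$\mathcal R(G_f)\le25\varepsilon D^2+\varepsilon\psi(\sqrt{\lambda_1}/3)\le\rho.$$

The hypotheses of the lemma hold for $\varphi=e^{-f/\varepsilon}$ and $w=\mathbf 1_{\{\xi_1\le-2D\}}$, because every $w_s$ vanishes. Thus $\operatorname{Err}(G_f)\ge\varepsilon L/2$. Combining (21) with $\varepsilon L\ge\rho/26$ proves the theorem. ∎

### D.2 Proof of Theorem 4.3(a)

**Sufficiency.** Fix $\eta>0$. The set $\{G<\mathcal V_0+\eta\}$ is nonempty and open. By density, it contains a closed $\mathcal W_2$-ball of some radius $2r$, centered at a measure $\nu$ with finite support in $x_0+\mathcal H_k$ for some $k$.

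Round the weights of $\nu$ to multiples of $1/N_m$, and replace $x_0$ by $\Pi_{K_m}x_0$. For large $m$, the resulting cloud has empirical measure within distance $r$ of $\nu$. Its displacements $z_i-\Pi_{K_m}x_0$ lie in a fixed finite subset of $\mathcal H_k$. Hence $\mathcal R_m(G)\le\eta+O(\varepsilon_m)$.

Since $\eta$ is arbitrary, $\mathcal R_m(G)\to0$. If $\varepsilon_mJ_m^2$ is bounded, Theorem 4.1 gives convergence.

**Necessity.** Suppose that $\varepsilon_mJ_m^2$ is unbounded. We choose a subsequence inductively, index it by $n\ge1$, and set
$$D_n^2=2^{-n-19}/\varepsilon_n,\qquad L_n=(1-2^{-n})/\varepsilon_n.$$
With $K_0=1$, require that
$$K_n>K_{n-1},\qquad D_n\ge\max\{10^3,12\sqrt{K_{n-1}}\},\qquad c_1\,2^{-(n+19)/4}(\varepsilon_nJ_n^2)^{3/4}\ge1.$$
Then (8) holds. Let $\sigma_n,\upsilon_n,\mathcal M_n$ be given by Lemma C.1.

Choose $\chi_n\in C_c^\infty(\mathcal M_n;[0,1])$ with $\operatorname{Leb}(\mathcal M_n\cap\{\chi_n<1\})\le\upsilon_n$, vanishing on the hyperplane $\langle y,e_{K_n}\rangle=0$. The functions $\chi_n\circ\xi^{K_n}$ on $\mathcal H$ are supported in the slabs $\{D_n/2<\xi_1<6\sqrt{K_n}\}$. These slabs are disjoint and form a locally finite family.

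Choose $y^*\notin\bigcup_K\mathcal H_K$ with $\langle y^*-x_0,e_1\rangle=-1$, and put $d_n=\operatorname{dist}(y^*,\mathcal H_{K_n})>0$. Define
$$\omega(r)=\min\Big\{1,\ r+\sum_{n\ge1}2^{1-n}\min\{1,r/d_n\}\Big\},$$
$$f(y)=\omega(\|y-y^*\|)-\sum_{n\ge1}(1-2^{-n})\chi_n(\xi^{K_n}(y)).$$
The first term equals $1$ on $\{\xi_1\ge0\}$. Thus $f$ is continuous, takes values in $[0,1]$, and vanishes only at $y^*$.

On $\mathcal H_{K_n}$, the terms $\chi_k$ with $k>n$ vanish, and $\omega(\|y-y^*\|)\ge2^{1-n}$. Consequently, on $\mathcal H_{K_n}$,
$$f\ge2^{1-n}\ \text{ where }\xi_1\le D_n/2,\qquad f=1-(1-2^{-n})\chi_n\ \text{ where }\xi_1>D_n/2.$$
Multiplying the Gibbs weight by a constant does not change the drift. We may therefore use
$$\varphi=e^{-(f-2^{-n})/\varepsilon_n},\qquad w=e^{-2^{19}D_n^2}\,\mathbf 1_{\{\xi_1\le D_n/2\}},$$
which satisfy hypothesis (i).

For $s\le1/64$ we have $m(s)>1/2$, so $w_s=0$. This includes $s=\sigma_n$, because $\sigma_n^3\le D_n^2/L_n\le2^{-19}$. For $s\ge1/64$ we have $w\le\exp(-2D_n^2/s^3)$. Thus hypothesis (ii) holds too.

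The lemma gives $\operatorname{Err}_n(G_f)\ge1-(600/D_n)^2\to1$. ∎

### D.3 Proof of Theorem 4.3(b)

**Sufficiency.** The complement of $F$ contains a closed ball of some radius $2r$ centered at $x_0+h$, with $h\in\mathcal H_k$ for some $k$. Taking $z_i=\Pi_{K_m}x_0+h$ gives $\mathcal R_m(G)=O(\varepsilon_m)$. By Theorem 4.1,
$$\operatorname{Err}_m(G)=O(\varepsilon_m+\varepsilon_mJ_m^{3/2}).$$

**Necessity.** Suppose that $\varepsilon_mJ_m^{3/2}\ge\theta>0$ along a subsequence. Fix $D\ge10^3$ such that $(600/D)^2\le\delta$ and $c_1D^{1/2}\theta\ge1$.

Choose a further subsequence, indexed by $n\ge1$, and numbers $s_n\in(0,1)$ inductively, so that
$$K_n>K_{n-1},\qquad(D^2\varepsilon_n)^{1/3}\le\min\{1,s_1,\dots,s_{n-1}\},\qquad Dm(s_n)\ge6\sqrt{K_n}.$$
Lemma C.1 applies with $L_n=1/\varepsilon_n$ and gives $\sigma_n$ and $\mathcal M_n$. Put
$$r_n=2^{-n}\sqrt{\lambda_{K_n+1}s_n}\,\exp(-2D^2/s_n^3).$$
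Define the open sets $O_0=\{\xi_1<-2D\}$ and
$$O_n=\big\{y:\ \xi^{K_n}(y)\in\mathcal M_n,\ \ \langle y,e_{K_n}\rangle\ne0,\ \ |\langle y,e_{K_n+1}\rangle|<r_n\big\}.$$
Let $F=\mathcal H\setminus\bigcup_{n\ge0}O_n$.

The sets $O_k$ with $k>n$ do not meet $\mathcal H_{K_n}$, and $O_n\cap\mathcal H_{K_n}$ is $\mathcal M_n$ minus a hyperplane. Hence hypothesis (i) holds on $\mathcal H_{K_n}$ with
$$\varphi=\exp(-\mathbf 1_F/\varepsilon_n),\qquad w=\mathbf 1_{O_0\cup\dots\cup O_{n-1}}.$$

The set $O_0$ never contributes to $w_s$. For $1\le k<n$, the set $O_k$ contributes only if $s>s_k$. Since $\sigma_n\le s_k$, we have $w_{\sigma_n}=0$. For $s>s_k$, the constraint on coordinate $K_k+1\le K_n$ gives
$$P_s\mathbf 1_{O_k}\le\frac{2r_k}{\sqrt{2\pi s\lambda_{K_k+1}}}\le2^{-k}\exp(-2D^2/s^3).$$
Summing over $k$ verifies hypothesis (ii). Each particle therefore ends in $F$ with probability at least $1-\delta$, while $\mathcal V_0=0$. ∎

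### D.4 Justification of Remark 4.2

Fix the number $M$ of Euler steps. The weight $\varphi$ is bounded above and away from zero, so the drift is bounded and Lipschitz at each Euler time.

The SCMO estimator is a ratio of averages of $R$ independent blocks. The means of these blocks are the numerator and denominator in (1), and the empirical denominator has a positive deterministic lower bound. The mean-square error is therefore $O(1/R)$, uniformly in the state. Induction over the steps, with common execution noise, gives $L^2$ convergence to the exact Euler chain, as in Appendix C.1 of Cheung & Qiu (2026).

As $M\to\infty$, this chain converges in $L^2$ to $X$ on every interval $[0,T]$ with $T<1$. By Lemma A.1, the drift on $[T,1]$ moves each of the two processes by $O(\sqrt{1-T+1/M})$. Their endpoints therefore converge in probability. Boundedness and continuity of $G$ give convergence of the errors. ∎
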